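# Minimal Bit Rates for Sensorless Control of the Levitated Ball with a Large Voltage Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensorless controllers for the levitated ball dispense with the position sensor, but read the coil current continuously and exactly. We determine how far this measurement can be reduced, for the classical noise-free model with known parameters, a compact set of initial states and a large voltage bound $U$. We study the least long-run bit rate that keeps the ball asymptotically in a given band, when the timing of the bits carries no information. In normalized units there is a sharp transition at the band width $3/(4U^2)$. For widths $\kappa/U^2$ with fixed $\kappa<3/4$, exact regulation included, the least rate tends to an explicit positive constant as $U\to\infty$. For fixed $\kappa>3/4$, and for bands of fixed width, it is asymptotic to $\sqrt{12q_{\min}/5}\,/(U\ln 2)$, where $q_{\min}>0$ is the smallest air gap in the band. The lower bounds hold even if the sensor knows the whole state, and they are matched asymptotically by sampling a comparator on the current. Above the transition the sign of the current suffices. Below it the sign is insufficient at every sampling rate.

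## 1. Introduction

The inductance of a levitation magnet depends on the air gap, so its current carries information about the position of the suspended body. Bobtsov et al. (2018a,b) used this fact to design a sensorless controller for the full nonlinear model of the levitated ball. Their design reconstructs the flux by parameter estimation, and their closed-loop result is local and assumes an excitation condition. They deliberately avoid the probing oscillation used by Yi et al. (2018), and they name the complexity of their observer as an obstacle to implementation. Further observers for the ball and for magnetic bearings are given by Ortega et al. (2024) and Zarina et al. (2026).

All these designs use an exact, continuous record of the current. This leaves two questions. How much of that record is needed? And what is lost by refusing to let the coil signals oscillate?

Some evidence is available. Mizuno et al. (1998) recover the gap from the switching frequency of a hysteresis amplifier. Maslen et al. (2006) and Peterson et al. (2006) show on linear periodic models that ripple improves the robustness of self-sensing. Neither line of work gives a lower bound on the information that a nonlinear controller needs.

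Such bounds are the subject of data-rate theory (Nair et al., 2004; Colonius and Kawan, 2009). Near an equilibrium, the least rate is given by the unstable eigenvalues. On larger sets, periodic trajectories give upper bounds (Kawan, 2011). The closest result to ours is due to Da Silva and Kawan (2016), who express the rate for a hyperbolic chain control set as an infimum of unstable Lyapunov exponents over all controlled trajectories. That formula presupposes a sensor with access to the state, and it leaves the infimum to be evaluated.

In this paper we compute the least rate for the levitated ball in the limit of a large voltage bound, and we show that a comparator on the current attains it asymptotically. The rate drops abruptly, from order one to order $1/U$, when the band becomes wide enough for the flux to reverse. Thus exact regulation, the objective of Bobtsov et al. (2018a), needs unboundedly more information than regulation with a vanishingly small ripple. To our knowledge the rate–accuracy curve, its transition and its attainment from the current alone are new. The proofs do not rely on the entropy formulas just cited.

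Section 2 formulates the problem and Section 3 states its solution. The lower bounds are proved in Section 4 and the controller is built in Section 5. Section 6 evaluates the formulas on an example, and Section 7 lists open questions. The longer calculations are in two appendices.

**Notation.** $|I|$ is the length of a bounded interval $I$, and $\langle\cdot\rangle$ is the mean of a periodic signal. We set $\operatorname{sgn}0:=1$. Relations involving derivatives hold almost everywhere.

## 2. Model and Problem Formulation

We use the model of Bobtsov et al. (2018a),

$$
\dot\lambda=-Ri+u,\qquad m\ddot Y=\frac{\lambda^2}{2k}-mg,\qquad \lambda=\frac{k}{c-Y}\,i, \tag{1}
$$

with flux $\lambda$, current $i$, voltage $u$, position $Y<c$ and known positive parameters.

Put $t_\star:=(k/(Rg))^{1/3}$ and $\lambda_\star:=\sqrt{2kmg}$. We measure time in units of $t_\star$, the gap $q:=c-Y$ in units of $gt_\star^2$, flux in units of $\lambda_\star$, voltage in units of $\lambda_\star/t_\star$, and current in units of $\lambda_\star/(Rt_\star)$. Then (1) becomes

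$$
\ddot q=1-\lambda^2,\qquad \dot\lambda=u-q\lambda,\qquad i=q\lambda, \tag{2}
$$

with state $x:=\operatorname{col}(q,\dot q,\lambda)$. Since $\ddot q\le1$, no voltage can prevent a collision with the magnet unless the state lies in

$$
\mathcal X:=\{x:\ q>0,\ \dot q>-\sqrt{2q}\}.
$$

**Assumption A1.** The voltage is measurable and satisfies $|u|\le U$.

**Assumption A2.** The initial state lies in a known compact set $K\subset\mathcal X$. This set contains a segment $\Sigma$ of positive length parallel to the $q$-axis.

A *binary controller* receives bits $b_1,b_2,\ldots\in\{-1,1\}$ at instants $0=t_0\le t_1\le t_2\le\cdots$, finitely many in any bounded interval. The instant $t_{j+1}$, possibly infinite, and the voltage waveform on $[t_j,t_{j+1})$ are determined by $b_1,\dots,b_j$. Each bit may be an arbitrary function of the state history. If $N(t)$ bits are received in $[0,t]$, the *rate* of the controller is

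$$
\sup_{x(0)\in K}\ \limsup_{t\to\infty}\frac{N(t)}{t}.
$$

Two subclasses are sensorless. A *comparator controller* has $b_j=\operatorname{sgn}(i(t_j)-\iota_j)$, with the threshold $\iota_j$ determined by earlier bits. A *sign controller* has $b_j=\operatorname{sgn}i(t_j)$.

**Minimal Rate Problem.** Given $q_\star>0$ and $0\le\varepsilon<q_\star$, find the infimum of the rates of controllers that ensure, for every $x(0)\in K$,

$$
q(t)>0\quad(t\ge0),\qquad \limsup_{t\to\infty}|q(t)-q_\star|\le\varepsilon. \tag{3}
$$

We denote this infimum by $\nu(U,\varepsilon)$ for binary controllers, $\nu_c(U,\varepsilon)$ for comparator controllers and $\nu_s(U,\varepsilon)$ for sign controllers. Thus $\nu\le\nu_c\le\nu_s$. The objective of Bobtsov et al. (2018a) corresponds to $\varepsilon=0$.

*Remark 1.* All feedback passes through the bits. Analog compensation of the term $Ri$, and exact timing of threshold crossings, each transmit real numbers and are excluded.

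## 3. Minimal Bit Rate

For $\mu,\beta>0$, let $h(\mu,\beta)$ be the positive root of

$$
h^3+\beta h^2=2\mu^2. \tag{4}
$$

For $0<\kappa<3/4$, let $\mu(\kappa)$ be the unique solution in $(\sqrt3/2,1)$ of

$$
4\sqrt3\,\mu\,(1-\mu^2)^{3/2}=\kappa. \tag{5}
$$

**Proposition 1.** *Consider (2) under Assumptions A1 and A2, with $q_\star$ and $K$ fixed.*

*(i) For all sufficiently large $U$,*

$$
\nu(U,0)=\nu_c(U,0)=\frac{h(1,q_\star)}{\ln2}.
$$

*(ii) Fix $0<\kappa<3/4$ and let $2\varepsilon=\kappa/U^2$. Then*

$$
\lim_{U\to\infty}\nu(U,\varepsilon)=\lim_{U\to\infty}\nu_c(U,\varepsilon)=\frac{h(\mu(\kappa),q_\star)}{\ln2}.
$$

*(iii) Fix $\kappa>3/4$ and $0<\bar\varepsilon<q_\star$. As $U\to\infty$, uniformly for $\kappa/U^2\le2\varepsilon\le2\bar\varepsilon$, each of $\nu$, $\nu_c$ and $\nu_s$ equals*

$$
\frac{1}{U\ln2}\sqrt{\frac{12(q_\star-\varepsilon)}{5}}\ \bigl(1+O(U^{-2/3})\bigr). \tag{6}
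$$

*In cases (i) and (ii), for all sufficiently large $U$, no sign controller achieves (3), whatever its rate.*

*Remark 2.* The number $h(1,q_\star)$ is the unstable pole at the equilibrium, so (i) is the value that local data-rate theory predicts. The main content is in (ii) and (iii). As $\kappa$ increases to $3/4$, the limiting rate decreases only to $h(\sqrt3/2,q_\star)/\ln2>0$. For $\kappa>3/4$ it is zero.

## 4. Lower Bounds

We first show how the separation of solutions under a common voltage bounds the rate. We then estimate this separation for arbitrary bands and for narrow bands.

Throughout this section $U\ge1$, all solutions of (2) have $q>0$, and $C$ denotes positive constants that depend only on $q_\star$. For a number $\varepsilon'\in(\varepsilon,q_\star)$, put

$$
\alpha:=q_\star-\varepsilon',\qquad \beta:=q_\star+\varepsilon'.
$$

A solution is *settled from time $n$* if $\alpha\le q(t)\le\beta$ for all $t\ge n$. Every solution satisfying (3) is settled from some integer time.

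### 4.1 Two solutions under the same voltage

**Lemma 1.** *If a solution is settled from time $n$, then*

$$
|\dot q(t)|\le C,\qquad \Bigl|\int_I(\lambda^2-1)\,dt\Bigr|\le C \tag{7}
$$

*for $t\ge n+1$ and $I\subset[n+1,\infty)$. For $t\ge n+2$,*

$$
|\lambda|\le CU^{1/3},\qquad |\dot\lambda|\le U+CU^{1/3}. \tag{8}
$$

*Proof.* From $\ddot q\le1$ we get $0<q(t\pm1)\le q(t)\pm\dot q(t)+1/2$. This bounds $\dot q$, and integrating $\ddot q=1-\lambda^2$ completes (7).

Consequently, for $t\ge n+2$, the interval $[t-1,t]$ contains a point where $|\lambda|\le C$. Integrating $\frac{d}{dt}|\lambda|^3\le3U\lambda^2$ from that point gives the first bound in (8). The second follows from (2). ∎

A *pair* consists of two solutions that start in $\Sigma$, with $q_1(0)>q_2(0)$, and receive the same voltage on $[0,T]$. Define

$$
d:=q_1-q_2,\quad \eta:=\lambda_2-\lambda_1,\quad a:=\frac{q_1+q_2}{2},\quad \ell:=\frac{\lambda_1+\lambda_2}{2}.
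$$

Since (2) is quadratic, the following linear equations hold exactly on $[0,T]$:

$$
\ddot d=2\ell\eta,\qquad \dot\eta=\ell d-a\eta. \tag{9}
$$

The quadratic form $Q:=d\dot d-\eta^2$ satisfies

$$
\dot Q=\dot d^{\,2}+2a\eta^2\ge0. \tag{10}
$$

Monotone indefinite forms are a standard tool for detecting hyperbolicity; see Forni and Sepulchre (2019).

**Lemma 2.** *For a pair, $d$ is positive and nondecreasing on $[0,T]$. The signals*

$$
r:=\dot d/d,\qquad w:=\eta/d,\qquad s:=r-w^2
$$

*satisfy $s\ge0$ and*

$$
\dot r=2\ell w-r^2,\qquad \dot w=\ell-(a+r)w,\qquad \dot s=2aw^2+w^4-s^2. \tag{11}
$$

*If both solutions are settled from time $n$, then $w^2\le r\le C$ on $[n+2,T]$.*

*Proof.* We have $Q(0)=0$, so (10) gives $d\dot d\ge\eta^2$. This proves the assertions about $d$ and $s=Q/d^2$. Differentiation gives (11).

For the last claim, note that $\dot r\le\ell^2+r-r^2$. Fix $t\in[n+2,T]$ and put $y(\tau):=r(\tau)-\int_{t-1}^{\tau}\ell^2$ on $[t-1,t]$. Whenever $y\ge2$ we have $r\ge y$, and hence $\dot y\le-y^2/2$. This forces $y(t)\le2$, whatever the value of $y(t-1)$. By (7), $r(t)\le2+\int_{t-1}^t\ell^2\le C$. ∎

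### 4.2 From separation to bit rate

Fix a controller that achieves (3). We say that $E\subset\Sigma$ *separates at rate $\gamma$* if its solutions are settled from a common time and there are $c_0,T_0>0$ such that

$$
d(T)\ge c_0e^{\gamma T}d(0)
$$

for all $T\ge T_0$ and all pairs from $E$ that share their voltage on $[0,T]$. The next lemma is the usual counting argument of data-rate theory.

**Lemma 3.** *Suppose $\Sigma$ is a countable union of sets that separate at rate $\gamma>0$. Then the rate of the controller is at least $\gamma/\ln2$. Moreover, the points of $\Sigma$ generate uncountably many different bit sequences.*

*Proof.* Suppose the rate is less than some $\nu'<\gamma/\ln2$. After a further countable subdivision, we may assume that on each set $E$ we have $N(T)\le\nu'T$ for all $T$ beyond a common time.

By time $T$, the points of $E$ generate at most $2^{\nu'T+1}$ strings. Points with the same string have the same voltage on $[0,T]$. Since $d(T)\le\beta$, they lie in an interval of length $\beta c_0^{-1}e^{-\gamma T}$. Letting $T\to\infty$ shows that each $E$ has zero length. This is impossible, because $\Sigma$ has positive length.

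For the second claim, some $E$ is uncountable. No two of its points have the same bit sequence, since their difference $d$ would then be unbounded. ∎

### 4.3 A bound for every band

By (11), slow separation requires $w$ to be small. But $\dot w$ is close to the flux, whose mean square must be one to carry the ball, and $\ddot w$ is limited by the voltage. The following inequality quantifies this conflict. It belongs to the Landau–Kolmogorov family (cf. Ligun, 1976; Bojanov and Naidenov, 1999), and the form we need is proved in Appendix A.

**Lemma 4.** *If $\dot w$ is Lipschitz with constant $W>0$ on a compact interval $I$, then*

$$
\int_I\Bigl(W^2w^2-\frac{12}{5}\dot w^2+\frac65\Bigr)dt\ \ge\ -\frac{24}{5}\max_I|w|\,\max_I|\dot w|.
$$

**Proposition 2.** *There is a constant $C$, depending only on $q_\star$, such that for $U\ge C$ and $0\le\varepsilon<q_\star$,*

$$
\nu(U,\varepsilon)\ \ge\ \frac{1}{U\ln2}\sqrt{\frac{12(q_\star-\varepsilon)}{5}}\ \bigl(1-CU^{-2/3}\bigr).
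$$

*Proof.* Take a pair settled from time $n$ and an interval $I\subset[n+2,T]$. By Lemmas 1 and 2, the signals $a,\dot a,r,w$ are bounded by $C$ on $I$, and $\ell,\dot r,\dot w$ are bounded by $CU^{1/3}$. Differentiating the equation for $w$ gives

$$
|\ddot w|\le W:=U+CU^{1/3}.
$$

Young's inequality gives

$$
\frac{\lambda_1^2+\lambda_2^2}{2}=\bigl(\dot w+(a+r)w\bigr)^2+\frac{d^2w^2}{4}\le\Bigl(1+\frac1U\Bigr)\dot w^2+CUw^2.
$$

Hence, by (7),

$$
\int_I\dot w^2\ge\Bigl(1-\frac1U\Bigr)|I|-C-CU\int_Iw^2.
$$

Substituting this in Lemma 4 yields

$$
(W^2+CU)\int_Iw^2\ge\Bigl(\frac65-\frac{12}{5U}\Bigr)|I|-CU^{1/3}.
$$

For large $U$ it follows that

$$
2\alpha\int_Iw^2\ge\gamma_0^2|I|-B,\qquad \gamma_0^2:=\frac{12\alpha}{5U^2}\bigl(1-CU^{-2/3}\bigr),\quad B:=C\alpha U^{-5/3}, \tag{12}
$$

where $\gamma_0>0$ and $B/\gamma_0\le CU^{-2/3}<1$.

Fix $\gamma\in(B,\gamma_0)$. If $0\le s\le\gamma$ throughout $I$, then (11) and (12) show that the increment of $s$ over $I$ is at least $(\gamma_0^2-\gamma^2)|I|-B$. Thus $s$ loses at most $B$ on such an interval, and its length is at most

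$$
L:=\frac{\gamma+B}{\gamma_0^2-\gamma^2}.
$$

If $t>n+2+L$ and $s(t)<\gamma$, there is therefore a last instant in $[n+2,t]$ at which $s=\gamma$. Starting from that instant we obtain $s(t)\ge\gamma-B$. Since $\dot d/d=r\ge s$,

$$
d(T)\ge d(0)\,e^{(\gamma-B)(T-n-2-L)}\qquad(T>n+2+L).
$$

The points of $\Sigma$ that are settled from time $n$ thus separate at rate $\gamma-B$. Apply Lemma 3, and then let $\gamma\uparrow\gamma_0$ and $\varepsilon'\downarrow\varepsilon$. ∎

### 4.4 A bound for narrow bands

For $0<\kappa<3/4$ and $\mu=\mu(\kappa)$, define

$$
\lambda_\pm:=\mu\pm\sqrt{3(1-\mu^2)},\qquad P(\sigma):=\int_1^\sigma(\xi^2-1)\,d\xi,\qquad V:=P(\lambda_-).
$$

Direct calculation and (5) give

$$
V-P(\sigma)=\tfrac13(\sigma-\lambda_-)(\lambda_+-\sigma)(\sigma+2\mu),\qquad \int_{\lambda_-}^{\lambda_+}(V-P)\,d\sigma=\kappa. \tag{13}
$$

In particular $P(\lambda_+)=V$. Since $\mu^2>3/4$ and $P(0)=P(\sqrt3)$, we have $0<\lambda_-<1<\lambda_+<\sqrt3$.

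The next lemma, also proved in Appendix A, is the source of the transition.

**Lemma 5.** *Let $\ddot z=1-\lambda^2$ on $[0,\infty)$, where $\lambda$ is Lipschitz with constant one. Suppose $\sup z-\inf z\le\kappa$, with $0<\kappa<3/4$. Then $\lambda$ has no zero in $[2,\infty)$, and*

$$
\int_I|\lambda|\,dt\ge\mu(\kappa)|I|-C_\kappa\qquad\text{for all } I\subset[2,\infty),
$$

*where $C_\kappa$ depends only on $\kappa$.*

A flux of constant sign with a positive mean forces fast separation.

**Lemma 6.** *Let $\mu\in[1/2,1]$ and $\delta\in[0,1]$. Consider a pair settled from time $n$ such that $\ell\ge0$ on $[n+2,T]$ and $\int_I\ell\ge\mu|I|-\delta$ for all $I\subset[n+2,T]$. If $T\ge n+C$, then*

$$
d(T)\ge c_0\,e^{(h(\mu,\beta)-C\delta)T}d(0),
$$

*where $c_0>0$ depends only on $n$ and $q_\star$.*

*Proof.* On $[n+2,T]$ we have $|w|\le C$, and $\dot w\ge\ell$ while $w<0$. Hence $w(t')\ge0$ at some $t'\in[n+2,n+C]$. Since $\dot\eta\ge-a\eta$, the vector $e:=\operatorname{col}(d,\dot d,\eta)$ has nonnegative entries on $[t',T]$. There it satisfies, entry by entry,

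$$
\dot e\ge(A_0+\ell A_1)e\ge-\beta e,\qquad
A_0:=\begin{bmatrix}0&1&0\\0&0&0\\0&0&-\beta\end{bmatrix},\quad
A_1:=\begin{bmatrix}0&0&0\\0&0&2\\1&0&0\end{bmatrix}. \tag{14}
$$

Write $h=h(\mu,\beta)$. By (4), the row vector $\omega:=(h,1,h^2/\mu)$ satisfies $\omega(A_0+\mu A_1)=h\omega$. Its entries lie in $[1/C,C]$. Define

$$
\chi(t):=\max_{t'\le\tau\le t}\int_\tau^t(\mu-\ell),\qquad F:=\omega e+\chi\,\omega A_1e.
$$

The function $\chi$ is Lipschitz, with $0\le\chi\le\delta$ and $\dot\chi\ge\mu-\ell$. Using (14) and $0\le\omega A_1e\le CF$, we get

$$
\dot F\ge h\,\omega e-\beta\delta\,\omega A_1e\ge(h-C\delta)F.
$$

Lemma 2 gives $d/C\le F\le Cd$ and $d(t')\ge d(0)$, which proves the claim. ∎

**Proposition 3.** *For every $U\ge1$ we have $\nu(U,0)\ge h(1,q_\star)/\ln2$, and no sign controller achieves (3) with $\varepsilon=0$. For fixed $0<\kappa<3/4$ and $2\varepsilon=\kappa/U^2$,*

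$$
\liminf_{U\to\infty}\nu(U,\varepsilon)\ge\frac{h(\mu(\kappa),q_\star)}{\ln2},
$$

*and no sign controller achieves (3) when $U$ is large.*

*Proof.* The equations of motion are invariant under $(\lambda,u)\mapsto(-\lambda,-u)$. Lemma 6 therefore also applies, with $-\ell$ in place of $\ell$, when both fluxes are negative.

Let $\varepsilon=0$. By Lemma 1, $\ddot q$ is eventually bounded and Lipschitz. Barbalat's lemma, applied twice, gives $\ddot q\to0$, so $\lambda\to1$ or $\lambda\to-1$. Fix $\mu\in[1/2,1)$. Group the points of $\Sigma$ by the sign of this limit and by an integer time from which the solution is settled and $|\lambda|\ge\mu$. By Lemma 6 with $\delta=0$, each group separates at rate $h(\mu,\beta)$. Apply Lemma 3 and let $\mu\uparrow1$ and $\varepsilon'\downarrow0$.

Now let $2\varepsilon=\kappa/U^2$ and fix $\kappa'\in(\kappa,3/4)$. Let $W:=U+CU^{1/3}$ be the bound on $|\dot\lambda|$ in (8). For large $U$ we may choose $\varepsilon':=\kappa'/(2W^2)>\varepsilon$. If a solution is settled from time $n$, Lemma 5 applies with $\kappa'$ to

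$$
z(\tau):=W^2q(n+2+\tau/W).
$$

From time $n+4$ on, the flux therefore has constant sign and satisfies

$$
\int_I|\lambda|\ge\mu(\kappa')|I|-C_{\kappa'}/W.
$$

Group the points by $n$ and by this sign, and use Lemma 6 with $n+2$ in place of $n$. Lemma 3 gives

$$
\nu(U,\varepsilon)\ln2\ge h(\mu(\kappa'),q_\star+\varepsilon')-CC_{\kappa'}/W.
$$

Let $U\to\infty$ and then $\kappa'\downarrow\kappa$.

In both cases the current eventually has constant sign. A sign controller would generate only finite or eventually constant bit sequences. There are countably many of these, contrary to Lemma 3. ∎

## 5. Sensorless One-Bit Controller

The controller has a finite start-up phase, followed by the stabilization of a periodic motion. We treat the second phase first.

### 5.1 Stabilization of a periodic motion

Let $(x_p,u_p)$ be a $T_p$-periodic solution of (2), with $q_p>0$ and $\lambda_p\ne0$ almost everywhere. In the coordinates $e=\operatorname{col}(d,\dot d,\eta):=\operatorname{col}(\delta q,\delta\dot q,-\delta\lambda)$, its variational equation is (9) with $(a,\ell)=(q_p,\lambda_p)$. A voltage variation adds $-\delta u$ to $\dot\eta$. Let $\Phi$ be the monodromy matrix.

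**Lemma 7.** *The linearized system is controllable on every interval of positive length. The matrix $\Phi$ has one simple eigenvalue $\exp(h_pT_p)>1$ and two eigenvalues inside the unit circle. Along the unstable Floquet solution, the signals $r,w,s$ of Lemma 2 are well defined and periodic. They satisfy (11), $s>0$ and $h_p=\langle r\rangle$.*

*Proof.* An adjoint solution $\pi$ satisfies $\dot\pi_3=a\pi_3-2\ell\pi_2$ and $\dot\pi_2=-\pi_1$. If $\pi_3$ vanishes on an interval, so does $\pi$. This proves controllability.

If $\dot d$ and $\eta$ vanish over a period, then (9) gives $d=0$. By (10), the form $Q(\Phi e)-Q(e)$ is therefore positive definite. Evaluating its Hermitian extension on an eigenvector excludes eigenvalues of modulus one. Iterating forward and backward shows that $Q$ is negative definite on the stable subspace and positive definite on the unstable one. Since $Q$ has signature $(+,-,-)$, these subspaces have dimensions two and one.

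Along the unstable solution $Q>0$, so $d$ never vanishes. The remaining claims follow. ∎

The current varies along this solution by $\delta i=d(\lambda_p-q_pw)$. If this is nonzero at the sampling phase, each comparator reading nearly halves the uncertainty in the unstable coordinate. The law below combines this familiar one-bit bisection (see Kostina et al., 2018) with the shrinking scale of Brockett and Liberzon (2000).

**Proposition 4.** *Assume $\sup|u_p|<U$ and*

$$
\lambda_p(0)\ne q_p(0)w(0). \tag{15}
$$

*Let $T_s$ be a positive integer multiple of $T_p$ with $h_pT_s<\ln2$. There are $\rho_0>0$, $\varrho\in(0,1)$, a bounded function $\varphi$ and a neighborhood $\mathcal N$ of $x_p(0)$ such that, for $x(0)\in\mathcal N$, the law*

$$
\begin{aligned}
b_j&=\operatorname{sgn}\bigl(i(jT_s)-i_p(0)\bigr),\qquad j=0,1,\dots,\\
u(t)&=u_p(t)-\rho_0\varrho^{\,j}b_j\,\varphi(t-jT_s),\qquad t\in[jT_s,(j+1)T_s),
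\end{aligned} \tag{16}
$$

*keeps $|u|\le U$ and $q>0$, and makes $x-x_p$ converge exponentially to zero.*

*Proof.* Put $M:=\exp(h_pT_s)<2$ and $\Phi_s:=\Phi^{T_s/T_p}$. By (15), the unstable eigenvector $e_u$ can be scaled so that $\delta i(e_u)=1$. Choose a bounded $\varphi$ that steers the linearized system from $0$ to $(M/2)e_u$ in time $T_s$.

On the stable subspace choose a norm with $\|\Phi_s\zeta\|\le\sigma\|\zeta\|$ for some $\sigma<1$, scaled so that $|\delta i(\zeta)|\le\|\zeta\|$. Choose $\vartheta>0$ and $\varrho$ with

$$
\max\{\sigma,\ M(\tfrac12+2\vartheta)\}<\varrho<1.
$$

Put $\rho_j:=\rho_0\varrho^j$, and write the error at time $jT_s$ as $\xi_je_u+\zeta_j$, with $\zeta_j$ in the stable subspace. Suppose that

$$
|\xi_j|\le\rho_j,\qquad \|\zeta_j\|\le\vartheta\rho_j. \tag{17}
$$

For small $\rho_0$, the difference between $i(jT_s)-i_p(0)$ and $\xi_j$ is at most $2\vartheta\rho_j$. Hence $-2\vartheta\rho_j\le b_j\xi_j\le\rho_j$, and

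$$
|\xi_j-b_j\rho_j/2|\le(\tfrac12+2\vartheta)\rho_j.
$$

The flow is smooth in the initial state and in the amplitude of the correction, so

$$
\xi_{j+1}=M(\xi_j-b_j\rho_j/2)+O(\rho_j^2),\qquad \zeta_{j+1}=\Phi_s\zeta_j+O(\rho_j^2),
$$

with constants independent of $j$. Thus (17) propagates when $\rho_0$ is small. Between samples the state error and the voltage correction are $O(\rho_j)$, so the constraints also hold for small $\rho_0$. Take $\mathcal N$ to be the set (17) with $j=0$. ∎

### 5.2 Start-up

The following result is proved in Appendix B. It is essential that $U_0$ does not depend on the size of the target neighborhood.

**Proposition 5.** *Let $K\subset\mathcal X$ be compact and $0<\underline q\le\bar q$. There is $U_0$ with the following property. Let $U\ge U_0$, and let $\mathcal N$ be any neighborhood of a point*

$$
x^\circ=\operatorname{col}(q^\circ,0,\lambda^\circ),\qquad q^\circ\in[\underline q,\bar q],\quad \lambda^\circ\in[0,\sqrt3].
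$$

*Then a sign controller, using finitely many samples, brings every $x(0)\in K$ into $\mathcal N$ without collision, at an instant determined by its bits.*

### 5.3 Choice of the periodic motion

*Proof of Proposition 1.* The lower bounds and the impossibility claims are Propositions 2 and 3.

For the upper bounds, we choose in each case a periodic motion inside the band that satisfies the hypotheses of Proposition 4, and whose initial point is an admissible target in Proposition 5. We run the start-up, reset the clock and apply (16) with the largest admissible $T_s$. This achieves (3). Start-up does not affect the long-run rate, which is

$$
\frac1{T_s}\le\frac{h_p}{\ln2-h_pT_p}, \tag{18}
$$

provided $h_pT_p<\ln2$.

Put $S:=U-4q_\star$. The motions below have $|\dot\lambda_p|\le S$, $|\lambda_p|\le\sqrt3$ and $q_p\le2q_\star$. Hence $u_p=\dot\lambda_p+q_p\lambda_p$ satisfies $\sup|u_p|<U$.

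*Case (i): constant flux.* Take $x_p=\operatorname{col}(q_\star,0,1)$. Then $h_p=h(1,q_\star)$ and $w=1/(h_p+q_\star)$, so (15) holds. The period $T_p$ is arbitrary, and letting $T_p\to0$ in (18) proves (i).

*Case (ii): biased triangular flux.* Take the numbers $\lambda_\pm$ and $V$ associated with $\kappa_S:=\kappa S^2/U^2$. Starting from $\operatorname{col}(q_\star+\varepsilon,0,\lambda_+)$, let the flux fall to $\lambda_-$ and rise back to $\lambda_+$, with slopes $\mp S$. On these two edges

$$
\dot q_p=\mp\frac{V-P(\lambda_p)}{S}.
$$

By (13), the motion is periodic and its gap sweeps an interval of length $\kappa_S/S^2=2\varepsilon$, which is exactly the band.

As $U\to\infty$, we have $T_p\to0$ and $\langle\lambda_p\rangle=\mu(\kappa_S)\to\mu:=\mu(\kappa)$. The coefficients of (9) stay bounded, so

$$
\frac{\Phi-\mathrm{Id}}{T_p}\longrightarrow A_0+\mu A_1,
$$

with $\beta=q_\star$ in (14). This limit has the simple eigenvalue $h=h(\mu,q_\star)$, with eigenvector $\operatorname{col}(1,h,\mu/(h+q_\star))$. Therefore $h_p\to h$ and

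$$
q_p(0)w(0)\to\frac{q_\star\mu}{h+q_\star}<1.
$$

Since $\lambda_p(0)>1$, condition (15) holds for large $U$. Now (18) proves (ii).

*Case (iii): alternating triangular flux.* Put $q_0:=q_\star-\varepsilon$ and $T_p:=4\sqrt3/S$. For $|t|\le T_p/4$ set

$$
\lambda_p=St,\qquad q_p=q_0+\frac{t^2}{2}-\frac{S^2t^4}{12}.
$$

Extend these by $\lambda_p(t+T_p/2)=-\lambda_p(t)$ and $q_p(t+T_p/2)=q_p(t)$. Since $\dot q_p(\pm T_p/4)=0$, this is a solution. Its gap ranges over $[q_0,q_0+3/(4S^2)]$, which lies in the band for large $U$ because $\kappa>3/4$.

Shifting time by $T_p/2$ and reversing the sign of $\eta$ preserves (9). The unstable Floquet solution is unique up to scale, so $w(t+T_p/2)=-w(t)$. Thus $w$ vanishes in every half period. Since $\frac{d}{dt}|w|\le|\lambda_p|$, we get $w=O(S^{-1})$. At a maximum of $s$, (11) gives $s^2=2q_pw^2+w^4$, so $s$ and $r$ are also $O(S^{-1})$.

Let $\Psi$ be the primitive of $\lambda_p$ with $\Psi(t+T_p/2)=-\Psi(t)$. Explicitly,

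$$
\Psi=\frac{\lambda_p^2-3}{2S}\quad(|t|\le T_p/4),\qquad \langle\Psi^2\rangle=\frac{6}{5S^2}.
$$

The function $w-\Psi$ vanishes in every half period and has derivative $-(q_p+r)w=O(S^{-1})$. Hence $w=\Psi+O(S^{-2})$. Averaging the last equation of (11) gives

$$
\langle s\rangle^2\le\langle s^2\rangle=\langle2q_pw^2+w^4\rangle=\frac{12q_0}{5S^2}+O(S^{-3}).
$$

It follows that

$$
h_p=\langle s\rangle+\langle w^2\rangle\le\frac1U\sqrt{\frac{12q_0}{5}}\ \bigl(1+O(U^{-1})\bigr).
$$

Finally, $\lambda_p(0)=0$ and $w(0)=-3/(2S)+O(S^{-2})\ne0$, so (15) holds. The threshold $i_p(0)$ is zero, so the whole scheme is a sign controller. All estimates are uniform for $q_0\in[q_\star-\bar\varepsilon,q_\star]$, and (18) proves (iii). ∎

*Remark 3.* After start-up, the voltage (16) depends only on the clock and the latest bit. No observer or flux integrator runs, and no excitation hypothesis has to be checked. The known signal $x_p$ is an exponentially convergent estimate of the closed-loop state.

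## 6. Numerical Illustration

In the physical units of (1), the critical band width and the leading term of (6) are, respectively,

$$
\frac{3kmg^2}{2U^2}\qquad\text{and}\qquad \frac{Rg}{U\ln2}\sqrt{\frac{24m(c-Y_\star-\varepsilon)}{5k}},
$$

where $Y_\star$ is the desired position.

We take the values $m=0.0844$, $k=6.4042\times10^{-5}$ and $R=2.52$ from Section 5.1 of Bobtsov et al. (2018b), in SI units, with a gap of 5 mm and $U=48$ V. The critical width is then about $0.34\ \mu$m.

| Band width | Flux waveform | Rate (bit/s) |
|---|---|---|
| Zero | Constant | 80 |
| Just below critical | Biased triangle | 70 |
| Just above critical | Alternating triangle | 4.2 |

These figures are the leading terms in Proposition 1. They are not simulation results, and we have not bounded the remainders or the start-up voltage $U_0$ for this example.

## 7. Conclusions and Future Research

For the ideal levitated ball with a large voltage bound, the continuous current measurement can be replaced by a sampled comparator. To leading order, no other sensor can work at a lower bit rate. Exact regulation needs a rate that does not decrease with the voltage. Once the band admits flux reversals, one sign bit per time interval of order $U$ suffices after start-up, and Proposition 1 gives the best constant.

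Several questions remain open.

- The critical value $\kappa=3/4$, and the exact rate for finite $U$ and $\varepsilon>0$, are not determined here.
- The start-up phase samples quickly and uses a long free fall. Its cost, and the effect of a floor under the ball, have not been studied.
- Noise and parameter errors are absent from the analysis, and their effect on the least rate is unknown.
- The $1/U$ law uses the fact that, in (1), the force at fixed flux does not depend on the gap. Leakage inductance removes this property, and we expect a different law in that case.

## Appendix A. Proofs of Lemmas 4 and 5

Both proofs compare monotone arcs of a signal with arcs of an extremal waveform, in the manner of Kolmogorov's comparison theorem.

### A.1 Proof of Lemma 4

On the set where $w\dot w=0$ we have $\dot w=0$ almost everywhere, so this set contributes a nonnegative amount. The rest of the interior of $I$ is a countable union of maximal open intervals $J$, on each of which $|w|$ is strictly monotone. Let $t_J$ be the endpoint of $J$ where $|w|$ is largest.

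For at most two intervals, $t_J$ is an endpoint of $I$. Each of them satisfies $\int_J\dot w^2\le\max_I|w|\max_I|\dot w|$, which accounts for the right-hand side of the lemma.

For every other $J$ we have $\dot w(t_J)=0$. Put $y:=W|w|$ and $\Lambda:=\sqrt{2W|w(t_J)|}$. Integrating $|\frac{d}{dt}\dot w^2|\le2W|\dot w|$ from $t_J$ gives

$$
|\dot w|\le\sigma:=\sqrt{\Lambda^2-2y}\quad\text{on }J.
$$

We change the variable first to $y$ and then to $\sigma$. For some $\sigma_0\in(0,\Lambda]$,

$$
\begin{aligned}
W\int_J\Bigl(y^2+\frac65-\frac{12}5\dot w^2\Bigr)dt
&=\int\Bigl(\frac{y^2+6/5}{|\dot w|}-\frac{12}5|\dot w|\Bigr)dy\\
&\ge\int_0^{\sigma_0}\Bigl(\frac{(\Lambda^2-\sigma^2)^2}{4}+\frac65-\frac{12}5\sigma^2\Bigr)d\sigma .
\end{aligned}
$$

The inequality holds because the integrand in $y$ decreases with $|\dot w|$. The last integrand is decreasing on $[0,\Lambda]$. Its mean over $[0,\sigma_0]$ is therefore at least its mean over $[0,\Lambda]$, which is

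$$
\frac{2}{15}\Lambda^4+\frac65-\frac45\Lambda^2=\frac{2}{15}(\Lambda^2-3)^2\ge0.
$$

Summing over $J$ proves the lemma. ∎

### A.2 Proof of Lemma 5

Replacing $\lambda$ by $|\lambda|$, we may assume $\lambda\ge0$. The Taylor estimate in the proof of Lemma 1 gives $|\dot z|\le\kappa+1/2$ on $[1,\infty)$.

*Step 1: the flux has no zero.* If $\lambda(t')=0$ with $t'\ge2$, then $\ddot z(t'+\tau)\ge1-\tau^2$. Hence

$$
z(t'+\sqrt3)+z(t'-\sqrt3)-2z(t')\ge\int_{-\sqrt3}^{\sqrt3}(\sqrt3-|\tau|)(1-\tau^2)\,d\tau=\frac32.
$$

The left-hand side is at most $2\kappa<3/2$, a contradiction.

*Step 2: if $\lambda(t')=1$ and $t'\ge2$, then $|\dot z(t')|\le V$.* We have $\lambda(t'+\tau)\le1+\tau$ for $\tau\ge0$, and $\lambda(t'+\tau)\ge1+\tau$ for $-1\le\tau\le0$. Integrating $\ddot z$ on either side of $t'$ gives

$$
\dot z(t'+\sigma-1)\ge\dot z(t')-P(\sigma),\qquad \sigma\in[\lambda_-,\lambda_+].
$$

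Integrating in $\sigma$ and using (13), we obtain

$$
\kappa\ge(\lambda_+-\lambda_-)(\dot z(t')-V)+\kappa.
$$

Thus $\dot z(t')\le V$. Reflecting time about $t'$ gives $\dot z(t')\ge-V$.

*Step 3: a test function.* Write $\mu=\mu(\kappa)$ and let

$$
\phi(\sigma):=\sigma-\mu+\theta(1-\sigma^2).
$$

Its integral over $[\lambda_-,\lambda_+]$ vanishes for every $\theta$. Choose $\theta$ so that its integral over $[\lambda_-,1]$ vanishes. Then so does its integral over $[1,\lambda_+]$.

Since $\sigma^2-2\mu\sigma+1>0$, differentiation shows that

$$
f(\sigma):=\frac{\phi(\sigma)}{|1-\sigma^2|}
$$

increases on $[0,1)$ and decreases on $(1,\infty)$. Also $\phi(1)>0$. Moving away from $1$ on either side, $\phi$ is therefore first positive and changes sign at most once. It follows that the integral of $\phi$ is nonnegative over every subinterval of $[\lambda_-,\lambda_+]$ that has $1$ as an endpoint.

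*Step 4: the mean flux.* Let $J$ be a component of $\{t\in\operatorname{int}I:\lambda(t)\ne1\}$ with $\lambda=1$ at both ends. The variable

$$
y(t):=\int_{\inf J}^t|1-\lambda^2|
$$

increases from $0$ to some $D$, and Step 2 gives $D\le2V$. Since $|\frac{d}{dt}P(\lambda)|\le\dot y$, we have

$$
P(\lambda(t))\le\min\{y(t),D-y(t)\}.
$$

Let $\sigma(y)$, for $0\le y\le V$, be the inverse of $P$ on the side of $1$ where $\lambda$ lies during $J$. By Step 3,

$$
\int_J\phi(\lambda)\,dt=\int_0^Df(\lambda)\,dy\ge2\int_0^{D/2}f(\sigma(y))\,dy\ge0.
$$

Indeed, the last integral is that of $\phi$ over the interval with endpoints $1$ and $\sigma(D/2)$.

There are at most two other components. On each of them $\phi(\lambda)\ge-(1+|\theta|)|1-\lambda^2|$, and $\int|1-\lambda^2|\le2\kappa+1$ by the bound on $\dot z$. Where $\lambda=1$, the function $\phi(\lambda)$ is positive. Hence $\int_I\phi(\lambda)$ is bounded below by a constant depending only on $\kappa$. Since $|\int_I(1-\lambda^2)|\le2\kappa+1$, the same is true of $\int_I(\lambda-\mu)$. ∎

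## Appendix B. Proof of Proposition 5

Let $\tau$ be the reciprocal of a large integer, to be chosen last. The constants in the $O(\cdot)$ terms depend only on $K$, $\underline q$ and $\bar q$. Let $\mathcal X_2$ be the projection of $\mathcal X$ onto the $(q,\dot q)$-plane. It is an open set.

A *relay of amplitude $\bar u$ and period $\Delta$* samples $b=\operatorname{sgn}i=\operatorname{sgn}\lambda$ at intervals $\Delta$ and holds $u=-\bar ub$. Between samples, $|\lambda|$ decreases at a rate of at least $\bar u$ until it vanishes, and afterwards increases at a rate of at most $\bar u$. By induction, as long as $q>0$,

$$
|\lambda(t)|\le\max\{|\lambda(0)|-\bar ut,\ \bar u\Delta\}, \tag{19}
$$

with time measured from the start of the relay.

*Step 1: removing the flux.* Let $\Lambda\ge1$ bound $|\lambda|$ on $K$. Run a relay of amplitude $U$ for the time $\Lambda/U$, divided into equal periods of length at most $\tau^3/U$. By (19), $|\lambda|\le\Lambda$ throughout and $|\lambda|\le\tau^3$ at the end.

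Meanwhile $(q,\dot q)$ changes by $O(1/U)$. For a sufficiently large $U_0\ge1$, it therefore stays in a compact set $K_1\subset\mathcal X_2$ that does not depend on $U\ge U_0$ or on $\tau$.

*Step 2: estimating position and speed.* A *probe* starts with $|\lambda|\le\tau^3$. It applies $u=1$ for the time $\tau$, and then a relay of amplitude $1$ and period $\tau^3$ for the time $2\tau$.

During a probe $|\lambda|\le2\tau$, so $\dot\lambda=u+O(\tau)$. With time measured from its start, the flux rises and then returns to zero at time $2\tau+O(\tau^2)$. From then on $|\lambda|\le\tau^3$. Thus

$$
\lambda(t)=\max\{0,\tau-|t-\tau|\}+O(\tau^2),
$$

and

$$
\int_0^{3\tau}u\,dt=\lambda(3\tau)-\lambda(0)+\int_0^{3\tau}q\lambda\,dt=q(0)\tau^2+O(\tau^3).
$$

The controller knows the left-hand side, so it knows $q(0)$ to within $O(\tau)$.

Run two probes whose starting times differ by $\sqrt\tau$, with $u=0$ in between. The zero voltage preserves the bound $|\lambda|\le\tau^3$. Since $\ddot q$ is bounded, the difference quotient of the two position estimates gives the speed to within $O(\sqrt\tau)$.

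At the end, the controller has an estimate $\hat x=\operatorname{col}(\hat q,\hat v,0)$ with $|x-\hat x|=O(\sqrt\tau)$. For small $\tau$ no collision has occurred, and $(\hat q,\hat v)$ lies in a fixed compact neighborhood $K_2\subset\mathcal X_2$ of $K_1$.

*Step 3: steering to the target.* We construct a Lipschitz flux profile that takes $\hat x$ exactly to $x^\circ$. In free flight, where $\lambda=0$, the quantity $q-\dot q^2/2$ is constant and $\dot q$ increases at unit rate.

The last piece of the profile is a linear ramp from $0$ to $\lambda^\circ$ of fixed short duration. Integrating backward from $x^\circ$, we choose this duration so that $q\ge\underline q/2$ during the ramp and its starting point $\operatorname{col}(q',v',0)$ satisfies

$$
|v'|\le1,\qquad H:=q'-v'^2/2\in[\underline q/2,\ \bar q+1].
$$

The first piece is a free flight from $\hat x$. Its duration is fixed, and long enough that the final gap and speed satisfy $q_1\ge\bar q+3$ and $v_1\ge0$ for every starting point in $K_2$. The gap stays bounded away from zero because $K_2$ is a compact subset of $\mathcal X_2$.

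The second piece is a symmetric triangular flux pulse of duration one, with $\int\lambda^2=\Gamma$. By symmetry it ends with speed and gap

$$
v_2=v_1+1-\Gamma,\qquad q_2=q_1+\frac{v_1+v_2}{2}.
$$

The requirement $q_2-v_2^2/2=H$ reads

$$
v_2^2-v_2=2(q_1-H)+v_1.
$$

The right-hand side is at least $4$, so there is a root $v_2<-1$, and it determines $\Gamma>0$. Then $q_2>1/2$. Since $\ddot q\le1$, the gap during the pulse is at least $\min\{q_1,q_2\}-1/8>3/8$.

The third piece is a free flight of duration $v'-v_2>0$. It keeps $q\ge H$ and ends at $\operatorname{col}(q',v',0)$, where the final ramp begins.

The duration, the state and the voltage $u=\dot\lambda+q\lambda$ of this nominal motion are bounded uniformly over $K_2$ and over all targets. Its gap is uniformly bounded away from zero. Enlarge $U_0$ to exceed this voltage bound, which does not depend on $\tau$.

Apply the nominal voltage to the true system. By Gronwall's inequality, the true state stays within $O(\sqrt\tau)$ of the nominal one. For sufficiently small $\tau$ it therefore avoids collision and ends in $\mathcal N$. Only finitely many samples were used, and they determine the final instant. ∎
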